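# Multi-Label Learning with Label-Independent Guarantees: A Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the multi-label losses that can be learned from a number of examples independent of the number of labels $l$. The hypothesis set is $\mathcal F^l$, where $\mathcal F$ is a binary class of VC dimension $d$. We first determine the realizable minimax error of every bounded loss, up to a universal constant, when $d$ is at least logarithmic in $l$. Binary relevance followed by a fixed decoder attains it.

We then fix $\mathcal F$ and let $l$ grow. Our main result shows that bounded *block sensitivity* of the loss makes every hypothesis close to a decision tree whose size does not depend on $l$. For distance-like losses, this condition is necessary and sufficient for label-independent realizable learning. The worst-case sample size is doubly exponential in $d$, with nearly matching upper and lower bounds on the exponent. For arbitrary losses, bounded block sensitivity and bounded fat-shattering dimension together characterize label-independent generalization. Finally, we give a necessary and sufficient condition for agnostic learning with arbitrary losses and arbitrary algorithms.

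## 1. Introduction

A medical record can carry many diagnosis codes, and a protein can have many functions. In such problems, the vocabulary of labels may be as large as the training set. It therefore matters how a learning guarantee depends on the number of labels $l$.

Much of multi-label theory concerns surrogate losses. Gao and Zhou (2011) studied their Bayes-consistency, and Dembczyński et al. (2012) related the choice of loss to label dependence. Mao, Mohri and Zhong (2024) set a broader goal: label-independent guarantees for any multi-label loss and the hypothesis set $\mathcal H=\mathcal F^l$. They pursued it through $\mathcal H$-consistency bounds (Awasthi et al., 2022) for a convex surrogate with $l$ scores.

This route has two limits. First, convex consistency requires $\Theta(l^2)$ scores for the $F_1$ loss and $\Theta(2^l)$ for the Jaccard loss (Zhang, 2026a,b), so no convex surrogate with $l$ scores covers all losses. Second, the constant in a consistency bound changes when the surrogate is rescaled. The number of examples needed to learn has no such ambiguity. For which losses is that number independent of $l$?

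Known generalization bounds give sufficient conditions. Wu and Zhu (2020) obtained label-independent bounds for the Hamming loss and label-dependent ones for the subset $0/1$ loss. Vector contraction and related methods treat Lipschitz losses (Maurer, 2016; Foster and Rakhlin, 2019; Reeve and Kabán, 2020). Daniely, Sabato and Shalev-Shwartz (2012) proved upper and lower bounds for output codes, using a notion of sensitivity. Raman, Subedi and Tewari (2023) characterized multi-output learnability for a fixed number of outputs. We know of no earlier criterion for arbitrary losses as $l$ grows.

A related concern of Mao et al. is that binary relevance, which learns each label separately, ignores label correlations. Can a method that uses them be label-independent when binary relevance is not?

**Our Contributions.** In Section 3, we determine the realizable minimax error of every loss when the VC dimension $d$ of $\mathcal F$ is at least $12\log_2(2l)$.

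In Section 4, we treat the harder case of a fixed class. We prove a decision-tree approximation theorem for losses of bounded block sensitivity. For distance-like losses in the realizable case, it has the following consequence. If any algorithm is label-independent for one particular class of VC dimension three, then binary relevance is label-independent for every VC class. We also show that our bound is nearly optimal in the exponent.

In Section 5, we characterize label-independent generalization for arbitrary losses. In Section 6, we characterize label-independent agnostic learning by arbitrary, possibly improper, algorithms. None of our proofs uses the consistency bounds of Mao et al.

## 2. Preliminaries

**Multi-label learning.** The input space $\mathcal X$ is countable, which avoids measurability issues. Let $\mathcal Y=\{+1,-1\}^l$. A loss is any function $L:\mathcal Y\times\mathcal Y\to[0,1]$, with the prediction as its first argument. For $a\in\mathcal Y$ and $B\subseteq[l]$, let $a\oplus B$ be $a$ with the labels in $B$ flipped. Let $a\triangle a'$ be the set of labels on which $a$ and $a'$ differ.

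Let $\mathcal F\subseteq\{+1,-1\}^{\mathcal X}$, for example the signs of a class of scoring functions. We write $d\ge1$ for a bound on its VC dimension, and $d^*$, with $1\le d^*<2^{d+1}$, for a bound on its dual VC dimension. The hypothesis set is $\mathcal H=\mathcal F^l$. The generalization error is $R(h)=\mathbb E[L(h(x),y)]$, and $\widehat R(h)$ is its empirical version.

**Sample complexity and label independence.** A learner may be randomized and improper, and may depend on $L$ and $\mathcal F$. Each quantity below is the least sample size $m\ge1$ with the stated property.

- $m_{\rm uc}(L,\mathcal F,\epsilon)$: for every distribution, $\mathbb E\sup_{h\in\mathcal H}|R(h)-\widehat R(h)|\le\epsilon$.
- $m_{\rm ag}(L,\mathcal F,\epsilon)$: some learner has $\mathbb E R(\hat h)\le\inf_{h\in\mathcal H}R(h)+\epsilon$ for every distribution.
- $m_{\rm re}(L,\mathcal F,\epsilon)$: some learner has $\mathbb E R(\hat h)\le\epsilon$ for every *realizable* distribution, meaning that $y=h^*(x)$ for some $h^*\in\mathcal H$.

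**Definition.** Let $\mathcal L$ be a family of losses, whose numbers of labels may vary. A quantity is *bounded on $\mathcal L$* if its supremum over $L\in\mathcal L$ is finite for every fixed value of its other parameters. A guarantee is *label-independent* if its sample size is bounded on $\mathcal L$.

Our test class is the *point class* $\mathcal P$ of functions on $\mathbb N$ that are constant outside at most one point. It has VC dimension three. Affine classifiers in the plane realize $\mathcal P$ on the points $(j,j^2)$, so our lower bounds for $\mathcal P$ also apply to them.

## 3. Binary relevance in the realizable case

Suppose that we see a corrupted copy $c$ of $y$, in which each label is wrong with probability at most $\delta$. The corruptions may be arbitrarily dependent. The worst Bayes error of this problem is
$$
\omega_L(\delta)=\max_{(c,y):\ \max_i\Pr(c_i\ne y_i)\le\delta}\ \ \min_{g:\mathcal Y\to\mathcal Y}\ \mathbb E[L(g(c),y)].
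$$
The inner minimum is concave in the law of $(c,y)$, so $\omega_L$ is concave and nondecreasing.

Let $\mathcal E_L(d,m)$ be the realizable minimax value of $\mathbb E R(\hat h)$ with $m$ examples, for the worst class of VC dimension at most $d$.

**Theorem 1.** *For every loss, $\mathcal E_L(d,m)\le\omega_L(d/m)$. This is achieved by learning each label separately and applying a randomized decoder that does not depend on the data. If $d\ge12\log_2(2l)$, then*
$$
\mathcal E_L(d,m)\ge\frac{\omega_L(d/m)}{524}.
$$

Appendix B contains the proof. For the normalized Hamming loss, $\omega_L(\delta)=\min\{\delta,1/2\}$. For the subset $0/1$, Jaccard and $F_1$ losses, with $L(y,y)=0$, it is $\Theta(\min\{1,l\delta\})$. The upper bound is a union bound. For the lower bound, take $c$ all-negative and, with probability $\min\{1/2,l\delta\}$, flip one uniformly random label to obtain $y$.

**Corollary 2.** *A family $\mathcal L$ admits a realizable sample bound $C(\epsilon)\,d$, valid for all classes, if and only if $\sup_{L\in\mathcal L}\omega_L(\delta)\to0$ as $\delta\to0$.*

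The hard class in Theorem 1 grows with $l$. For a fixed class, the condition of Corollary 2 is no longer necessary, and a different parameter takes its place.

## 4. Block sensitivity

Every loss induces a pseudometric on predictions:
$$
\rho(a,a')=\max_{y\in\mathcal Y}|L(a,y)-L(a',y)|.
$$

**Definition.** A set $B\subseteq[l]$ is *$\epsilon$-sensitive at $a$* if $\rho(a,a\oplus B)>\epsilon$. The *block sensitivity* $\mathrm{bs}_\epsilon(L)$ is the largest number of pairwise disjoint sets that are $\epsilon$-sensitive at a common $a$. We write $b(\epsilon)=1+\mathrm{bs}_\epsilon(L)$.

This adapts Nisan's (1991) notion for Boolean functions. The normalized Hamming loss has $\mathrm{bs}_\epsilon<1/\epsilon$. The subset $0/1$, Jaccard and $F_1$ losses have $\mathrm{bs}_\epsilon=l$ for $\epsilon<1$.

View a set $A\subseteq\mathcal Y$ as a matrix with one row per element and one column per label. Call $A$ *$(d,d^*)$-bounded* if, for every $n$, any $n$ rows display at most $(n+1)^d$ distinct columns, and any $n$ columns display at most $(n+1)^{d^*}$ distinct rows. By Sauer's lemma, the range of every $h\in\mathcal F^l$ has this property.

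**Theorem 3.** *There is a universal constant $C$ with the following property. Let $L$ be any loss, let $\epsilon\in(0,1)$, and let $A$ be $(d,d^*)$-bounded with $1\le d^*\le2^{d+1}$. Then there is a binary decision tree that queries labels, has at most*
$$
M(d,d^*,\epsilon)=\Bigl(2\,b\bigl(\tfrac{\epsilon}{64d^2}\bigr)\Bigr)^{C\,d\,d^*\,b(\epsilon/4)}
$$
*leaves, and satisfies $\rho(a,a')\le\epsilon$ whenever $a,a'\in A$ reach the same leaf.*

Thus every $h\in\mathcal F^l$ can be replaced by a tree with tests in $\mathcal F$ and a constant prediction at each leaf. Its loss changes by at most $\epsilon$ at every $(x,y)$. The number of labels does not appear in the size of the tree.

The proof, in Appendix C, has three steps. The first passes from disjoint sets to sets with bounded overlap, and is the main new argument. The second combines the counting argument of Matoušek (2004) with duality, as in Alon and Kleitman (1992). The third adapts the construction of decision trees from certificates of Beals et al. (2001).

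The closest earlier result that we know is the theorem of Kalton and Roberts (1983), that a uniformly exhaustive submeasure is equivalent to a measure. It corresponds to losses that are monotone subadditive functions of $a\triangle y$. Theorem 3 needs no such structure.

The union of the ranges of two hypotheses is $(2d,d^*+1)$-bounded. Two predictions reach the same leaf unless they differ on a queried label. A union bound therefore gives the following.

**Corollary 4.** *Let $M'=M(2d,d^*+1,\epsilon)$. For every distribution and all $h,h'\in\mathcal F^l$,*
$$
|R(h)-R(h')|\le\epsilon+M'\max_{i\in[l]}\Pr\bigl(h_i(x)\ne h'_i(x)\bigr).
$$

Call a family *distance-like* if there is a constant $K$ such that all of its losses satisfy $L(y,y)=0$ and
$$
\rho(a,a')\le K\bigl(L(z,a)+L(z,a')\bigr)\qquad\text{for all }a,a',z.
$$
Every pseudometric qualifies with $K=1$, including the Hamming, subset $0/1$, Jaccard and tree-distance losses. The $F_1$ loss qualifies with $K=4$, since it equals $J/(2-J)$ for the Jaccard distance $J$.

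In the next theorem, binary relevance means choosing, for each label, any member of $\mathcal F$ that fits the sample.

**Theorem 5.** *For a distance-like family $\mathcal L$, the following are equivalent.*

1. *$\mathrm{bs}_\epsilon(L)$ is bounded on $\mathcal L$.*
2. *For every VC class, binary relevance has a label-independent realizable guarantee.*
3. *$m_{\rm re}(L,\mathcal P,\epsilon)$ is bounded on $\mathcal L$.*

*More precisely, binary relevance has expected error at most $3\epsilon$ with $\widetilde O(dM'/\epsilon)$ examples, and $m_{\rm re}(L,\mathcal P,\epsilon/(4K))>\mathrm{bs}_\epsilon(L)/2$.*

In this setting, modeling label correlations is therefore never needed for label independence. The sample bound is large, but this is unavoidable.

**Theorem 6.** *For all integers $d\ge3$ and $k\ge1$, there are a class $\mathcal F$ of VC dimension at most $d$ and a pseudometric loss $L$ such that $\mathrm{bs}_\epsilon(L)\le17k/\epsilon$ for all $\epsilon$, and*
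$$
m_{\rm re}(L,\mathcal F,1/5)\ge\tfrac12\exp\bigl(k(2^{d-2}-1)/8\bigr).
$$

For pseudometric losses with this sensitivity, Theorem 5 gives $\log m_{\rm re}=O(k2^d\,d\log(dk))$ at constant accuracy. The worst-case sample complexity is thus $\exp(\widetilde\Theta(k2^d))$. Taking $k=1$ and all $d$ gives a family that is label-independent for every VC class but fails the condition of Corollary 2. Both theorems are proved in Appendix D.

## 5. Extension: general multi-label losses

We now drop the distance-like assumption and consider generalization bounds.

A class of functions *$\gamma$-shatters* $n$ points if there are levels $r_1,\dots,r_n$ such that, for every $S\subseteq[n]$, some function is at least $r_j+\gamma$ at the points $j\in S$ and at most $r_j-\gamma$ at the others. Let $\mathrm{fat}_\gamma(L)$ be the largest number of points $\gamma$-shattered by $\{L(a,\cdot):a\in\mathcal Y\}$. This dimension governs uniform convergence for constant predictions (Alon et al., 1997). The next theorem shows that block sensitivity is the only further obstruction.

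**Theorem 7.** *For any family $\mathcal L$ of losses, the following are equivalent.*

1. *$m_{\rm uc}(L,\mathcal F,\epsilon)$ is bounded on $\mathcal L$ for every VC class $\mathcal F$.*
2. *$m_{\rm uc}(L,\mathcal P,\epsilon)$ is bounded on $\mathcal L$.*
3. *Both $\mathrm{bs}_\epsilon(L)$ and $\mathrm{fat}_\epsilon(L)$ are bounded on $\mathcal L$.*

*More precisely, for a universal constant $c>0$,*
$$
m_{\rm uc}(L,\mathcal P,\epsilon)>\tfrac12\max\{\mathrm{bs}_{2\epsilon}(L),\mathrm{fat}_{2\epsilon}(L)\},
$$
$$
m_{\rm uc}(L,\mathcal F,5\epsilon)=\widetilde O\!\left(\frac{M(d,d^*,\epsilon)\,\bigl(d+\mathrm{fat}_{c\epsilon}(L)\bigr)}{\epsilon^2}\right).
$$

For losses that depend only on the confusion matrix, one parameter suffices and the bound becomes polynomial. These include all the linear-fractional losses of Mao et al. (2024), normalized to $[0,1]$.

**Theorem 8.** *If $L(a,y)$ depends only on the numbers of true and false positives and negatives, then*
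$$
m_{\rm uc}(L,\mathcal F,\epsilon)=O\bigl(d\,b(\epsilon/8)^2/\epsilon^2\bigr).
$$

Appendix E contains both proofs.

## 6. Extension: general learning algorithms

Learning can be possible without uniform convergence. The loss $1_{a=-y}$ has block sensitivity $l$, yet random guessing has error $2^{-l}$. A criterion for all losses and all learners must therefore be one-sided.

**Definition.** The *synchronization number* $\mathrm{sync}_{t,\epsilon}(L)$ is the least $s$ with the following property. Take any sequence $a^1,\dots,a^n\in\mathcal Y$ in which each label changes at most $t$ times, and any outcomes $y^1,\dots,y^n$. Then some sequence $z^1,\dots,z^n\in\mathcal Y$, with $z^j\ne z^{j+1}$ for at most $s$ indices, satisfies
$$
\sum_{j=1}^nL(z^j,y^j)\le\sum_{j=1}^nL(a^j,y^j)+\epsilon n.
$$

This number is always at most $tl$. It measures whether labels that change at different times can be replaced by labels that change together.

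Let $m_0(L,\epsilon)$ be the agnostic sample complexity *without features*. Here $\mathcal X$ is a single point, and the learner competes with the best constant prediction.

**Theorem 9.** *For any family $\mathcal L$ of losses, $m_{\rm ag}(L,\mathcal F,\epsilon)$ is bounded on $\mathcal L$ for every VC class if and only if both $m_0(L,\epsilon)$ and $\mathrm{sync}_{t,\epsilon}(L)$ are bounded on $\mathcal L$.*

Both conditions concern the loss alone. The proof, in Appendix F, uses Ramsey's theorem twice. One use is the bounded-alternation property from model theory (see Simon, 2015). The other makes a learner order-invariant, as in Alon et al. (2019). The resulting sample bound is of tower type.

For distance-like losses, Theorem 3 simplifies the criterion.

**Corollary 10.** *A distance-like family has label-independent agnostic guarantees for every VC class if and only if it has them for $\mathcal P$. This holds if and only if $\mathrm{bs}_\epsilon(L)$ and $m_0(L,\epsilon)$ are bounded on the family. For tree-distance losses, the condition on $m_0$ is automatic.*

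For general losses, no single VC class can play the role of $\mathcal P$. Appendix F.3 gives, for each $d$, a family that is label-independent for all classes of VC dimension at most $d$, but not for all VC classes.

## 7. Conclusion

We gave necessary and sufficient conditions for label-independent generalization and agnostic learning under any bounded multi-label loss. For distance-like losses in the realizable case, the condition is bounded block sensitivity, and binary relevance is label-independent whenever any algorithm is so on the point class. The subset $0/1$, Jaccard and $F_1$ losses fail this condition. No choice of surrogate can give them a label-independent sample bound, even for affine classifiers in the plane.

## Appendix A. Auxiliary results

We use the finite minimax theorem, Ramsey's theorem, symmetrization, Massart's finite-class lemma, and the following results.

**(S) VC classes.** A class of VC dimension $d$ has at most $(n+1)^d$ patterns on $n$ points, and Rademacher complexity $O(\sqrt{d/m})$. Its dual VC dimension is less than $2^{d+1}$ (Assouad, 1983).

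**(N) Nets** (Haussler and Welzl, 1987). Suppose that a set system has at most $\Pi(n)$ traces on any $n$ points. An i.i.d. sample of size $s\ge8/\theta$ misses some set of measure greater than $\theta$ with probability at most $2\Pi(2s)2^{-\theta s/2}$.

**(O) One-inclusion prediction** (Haussler et al., 1994). For a binary class of VC dimension $d$, some predictor errs with probability at most $d/(m+1)$ after $m$ realizable examples. The probability includes the sample and the test point.

**(C) Covers** (Mendelson and Vershynin, 2003). There are universal constants $c,C>0$ such that, under any probability measure, a $[0,1]$-valued class has an $L_2$ cover of radius $\epsilon\in(0,1)$ and size at most $(2/\epsilon)^{C\,\mathrm{fat}_{c\epsilon}}$.

**(V) Vector contraction** (Maurer, 2016). If the functions $g_j$ are $\Lambda$-Lipschitz in the Euclidean norm, then, for independent uniform signs,
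$$
\mathbb E\sup_u\sum_j\sigma_jg_j(u^j)\le\sqrt2\,\Lambda\ \mathbb E\sup_u\sum_{j,k}\sigma_{jk}u^j_k.
$$

## Appendix B. Proof of Theorem 1

**Upper bound.** By the minimax theorem, there is a randomized decoder $g$ such that $\mathbb E L(g(c),y)\le\omega_L(d/m)$ for every law with $\max_i\Pr(c_i\ne y_i)\le d/m$. Run (O) on each label, and let $c$ be the vector of predictions at the test point. The law of $(c,y)$ satisfies this constraint, so the learner can output $g(c)$.

**Lower bound.** Put $r=\lfloor d/6\rfloor$, so that $r\ge d/12\ge\log_2(2l)$. Let $\mathcal X=\mathbb N\times\mathcal Y$. Let $\mathcal F$ consist of the functions that differ from one of the $l$ maps $(j,c)\mapsto c_i$ on at most $r$ points. On $6r$ points it has at most $l(6e)^r<2^{6r}$ patterns. Its VC dimension is therefore at most $d$.

Put $\delta=d/(131m)\le r/(4em)$. Draw $2m$ independent pairs $(c^j,y^j)$ from a law attaining $\omega_L(\delta)$. Let the data distribution be uniform on the examples $((j,c^j),y^j)$.

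Let $G_j$ be the event that every label has at most $r-1$ corruptions among the pairs other than the $j$-th. Then
$$
\Pr(G_j^c)\le l\binom{2m}{r}\delta^r\le l\,2^{-r}\le\tfrac12.
$$
On $G_j$ the distribution is realizable. Moreover, $G_j$ is independent of $(c^j,y^j)$.

Fix the test index $j$. It is absent from the training indices with probability at least $1/2$, independently of the pairs. Condition on such training indices and on all the other pairs. The prediction is then a randomized function of $c^j$, so its expected loss is at least $\omega_L(\delta)$. Hence
$$
\mathbb E\bigl[R(\hat h)\,1_{\text{realizable}}\bigr]\ge\omega_L(\delta)/4.
$$
Some realizable distribution thus has expected error at least $\omega_L(\delta)/4$. Concavity and nonnegativity give $\omega_L(\delta)\ge\omega_L(d/m)/131$. ∎

## Appendix C. Proof of Theorem 3

### C.1 From disjoint sets to bounded overlap

A list of sets has *overlap at most $t$* if no label lies in more than $t$ of them. Repetitions are allowed. Let $\beta_t(\eta)$ be the greatest length of such a list whose sets are all $\eta$-sensitive at a common point. Thus $\beta_1(\eta)=\mathrm{bs}_\eta(L)$.

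**Lemma 11.** *If $t$ is a power of two, then $\beta_t(\eta)<(8b(\eta/t^2))^t$.*

*Proof.* We first prove that, for all $t$ and $\eta$,
$$
\beta_{2t}(3\eta)+1\le8\bigl(\beta_t(\eta)+1\bigr)^2. \tag{1}
$$
Write $\beta=\beta_t(\eta)$, $r=2(\beta+1)$, $g=4(\beta+1)$ and $n=gr$. Suppose that $B_1,\dots,B_n$ have overlap at most $2t$ and are $3\eta$-sensitive at $a$.

Split each $B_j$ into $B'_j$ and $B''_j$. A label goes to $B'_j$ if $B_j$ is among the first $t$ sets containing it, and to $B''_j$ otherwise. Both new lists have overlap at most $t$. For $J\subseteq[n]$, put $U_J=\bigcup_{j\in J}B'_j$.

Fix a point $c$ and a set $V$ of labels. If $J$ is a uniform $s$-subset of a set of at least $gs$ indices, then
$$
\Pr\bigl(U_J\setminus V\text{ is }\eta\text{-sensitive at }c\bigr)\le\beta/g<1/4. \tag{2}
$$
To see this, draw $g$ disjoint uniform $s$-subsets. The corresponding sets $U_J\setminus V$ have overlap at most $t$, so at most $\beta$ of them are sensitive. All of them have the same distribution.

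Now draw a uniform $r$-subset $J$ of $[n]$ and a uniform $j\in J$. By (2), the inequality
$$
\rho(a,\ a\oplus U_J)\le\eta
$$
fails with probability less than $1/4$.

Given $j$, the set $J\setminus\{j\}$ is a uniform $(r-1)$-subset of $n-1\ge g(r-1)$ indices. Also $U_J\setminus B_j=U_{J\setminus\{j\}}\setminus B_j$. Apply (2) with $c=a\oplus B_j$ and $V=B_j$. It shows that
$$
\rho\bigl(a\oplus B_j,\ a\oplus(B_j\cup U_J)\bigr)\le\eta
$$
also fails with probability less than $1/4$.

When both inequalities hold, the triangle inequality gives
$$
\rho\bigl(a\oplus U_J,\ a\oplus(B_j\cup U_J)\bigr)>\eta.
$$
For some $J$, this holds for at least $r/2=\beta+1$ indices $j\in J$. Their sets $B_j\setminus U_J$ are $\eta$-sensitive at the common point $a\oplus U_J$. Since $B_j\setminus U_J\subseteq B''_j$, they have overlap at most $t$. This contradicts the definition of $\beta$ and proves (1).

By (1), the quantity $8(\beta+1)$ is at most squared when the overlap is doubled and the scale is tripled. For $t=2^s$, this gives $8(\beta_t(\eta)+1)\le(8b(\eta/3^s))^t$. Finally, $3^s\le t^2$ and $b$ is nonincreasing. ∎

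### C.2 Local weights

Let $t$ be the power of two with $2d\le t<4d$, and set
$$
b=b(\epsilon/4),\qquad b'=b\bigl(\epsilon/(64d^2)\bigr),\qquad r=b+1,
$$
$$
n=(8b')^t,\qquad N=4rn^2,\qquad \delta=\frac1{2N}.
$$
Lemma 11 gives $\beta_t(\epsilon/4)<n$.

Let $\mathcal B$ consist of the sets $B\subseteq[l]$ that are determined by at most $r$ elements of $A$. This means that whether $i\in B$ depends only on the $i$-th coordinates of those elements. Since $A$ is $(d,d^*)$-bounded, the labels have at most $(rN+1)^d$ distinct membership patterns in any $N$ sets from $\mathcal B$.

**Lemma 12.** *For every $c\in\mathcal Y$, there is a probability measure $w_c$ on $[l]$ such that every $B\in\mathcal B$ with $w_c(B)\le\delta$ satisfies $\rho(c,c\oplus B)\le\epsilon/4$.*

*Proof.* Suppose not. By the minimax theorem, there is a distribution on members of $\mathcal B$ that are $\epsilon/4$-sensitive at $c$, under which each label is covered with probability at most $\delta$. Put $q=t+1$. Let $p$ be the probability that $q$ independent draws share a label.

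Make $N$ independent draws, and fix $Q\subseteq[N]$ of size $q$. If the draws in $Q$ share a label, choose the smallest one. All the other draws avoid it with probability at least $1-N\delta=1/2$. So $Q$ is exactly the membership pattern of some label with probability at least $p/2$. Summing over $Q$ gives
$$
p\binom Nq\le2(rN+1)^d.
$$
Among $n$ independent draws, the probability that some $q$ share a label is therefore at most
$$
p\binom nq\le2\Bigl(\frac nN\Bigr)^q(2rN)^d=2(4rn)^{-q}(8r^2n^2)^d<1,
$$
where we used $q\ge2d+1$. Hence there is a list of $n$ sets, all $\epsilon/4$-sensitive at $c$, with overlap at most $t$. This contradicts $\beta_t(\epsilon/4)<n$. ∎

### C.3 Construction of the tree

The sets $a\triangle a'$ with $a,a'\in A$ have at most $(k+1)^{2d^*}$ traces on any $k$ labels. By (N), for each $c$ there is a set $T_c$ of at most $s=O((d^*b/\delta)^2)$ labels such that
$$
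a,a'\in A\text{ agree on }T_c\quad\Longrightarrow\quad w_c(a\triangle a')\le\delta/b. \tag{3}
$$

Build the tree in $2b$ rounds, starting from $A$. At each node, choose any element $c$ of the current subset as its *center*. Split the subset into nonempty parts according to the values on $T_c$.

Each node has at most $(s+1)^{d^*}$ children, so there are at most $(s+1)^{2bd^*}$ leaves. Since $b\le b'$ and $d^*\le2^{d+1}$, we have $\log(s+1)=O(d\log(2b'))$. This gives the stated size. To make the tree binary, query the labels one at a time and omit queries that do not split the current subset.

Suppose that $a,a'\in A$ reach the same leaf and $\rho(a,a')>\epsilon$. Each of the $2b$ centers on their path is at distance greater than $\epsilon/2$ from one of them. We may therefore assume that $b$ of these centers, $c^1,\dots,c^b$ in path order, satisfy $\rho(a,c^j)>\epsilon/2$. Put
$$
D_j=a\triangle c^j,\qquad E_j=D_j\cap\bigcup_{k>j}D_k.
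$$

For $k>j$, the points $a$ and $c^k$ agree on $T_{c^j}$. By (3), $w_{c^j}(D_k)\le\delta/b$, and hence $w_{c^j}(E_j)\le\delta$. The set $E_j$ is determined by $a,c^1,\dots,c^b$, so it belongs to $\mathcal B$. Lemma 12 gives $\rho(c^j,c^j\oplus E_j)\le\epsilon/4$.

Since $c^j\oplus E_j=a\oplus(D_j\setminus E_j)$, the set $D_j\setminus E_j$ is $\epsilon/4$-sensitive at $a$. These $b$ sets are pairwise disjoint. This contradicts $b>\mathrm{bs}_{\epsilon/4}(L)$. ∎

## Appendix D. Proofs for distance-like losses

### D.1 Proof of Theorem 5

**(1) implies (2).** Apply (N) to the sets $\{x:f(x)\ne f'(x)\}$ with $f,f'\in\mathcal F$, taking $\theta=\epsilon/M'$. With $\widetilde O(dM'/\epsilon)$ examples, the following holds with probability at least $1-\epsilon$: any two members of $\mathcal F$ that agree on the sample disagree with probability at most $\theta$. This single event covers all labels. On it, Corollary 4 and $R(h^*)=0$ give $R(\hat h)\le2\epsilon$. The expected error is thus at most $3\epsilon$.

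**(2) implies (3).** Take $\mathcal F=\mathcal P$.

**(3) implies (1).** Suppose that $B_1,\dots,B_{2m}$ are disjoint and $\epsilon$-sensitive at $a$. For $S\subseteq[2m]$, define
$$
h_S(j)=\begin{cases}a\oplus B_j,&j\in S,\\ a,&\text{otherwise.}\end{cases} \tag{4}
$$
By disjointness, $h_S\in\mathcal P^l$.

Choose $S$ uniformly, let $x$ be uniform on $[2m]$, and let $y=h_S(x)$. After $m$ examples, the test point $j$ is unseen with probability at least $1/2$. Its outcome is then equally likely to be $a$ or $a\oplus B_j$. By the distance-like inequality, every prediction has expected loss greater than $\epsilon/(2K)$. The expected error therefore exceeds $\epsilon/(4K)$ for some $S$. ∎

### D.2 Proof of Theorem 6

Put $p=2^{d-2}-1$. Choose a code $\mathcal C\subseteq\{\pm1\}^p$ with minimum Hamming distance at least $p/4$ and $|\mathcal C|\ge e^{p/8}$. The greedy construction gives one, since a ball of radius $p/4$ has relative volume at most $e^{-p/8}$ by Hoeffding's inequality.

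**The class.** Let $\mathcal X=\mathcal C^k$, the set of words of length $k$ over the alphabet $\mathcal C$. For a word $\pi$ of length less than $k$ and $i\in[p]$, define $f_{\pi,i}$ as follows. If $x$ begins with $\pi$, then $f_{\pi,i}(x)$ is the $i$-th bit of the next letter of $x$. Otherwise it is $-1$. Let $\mathcal F$ consist of these functions, the functions positive at exactly one point, and the constant $-1$.

Suppose that $Z$ is shattered and $|Z|\ge2$. Let $\pi$ be its longest common prefix, and choose $z,z'\in Z$ that differ in the next letter. A function positive at both is either some $f_{\pi,i}$ or constant on $Z$. Hence $2^{|Z|-2}\le p+1$, so $|Z|\le d$.

**The loss.** Attach $p$ labels to each word of length less than $k$, and one label to each word of length $k$. Write $a_\pi$ for the part of $a$ attached to $\pi$. For $c\in\mathcal C$, let
$$
\tau_c(u)=\max\{0,\ 1-8|u\triangle c|/p\}.
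$$
For each $u$, at most one $\tau_c(u)$ is positive. Define functions with values in $[0,1]$ by
$$
\phi_\pi(a)=\frac{1+a_\pi}{2}\quad(|\pi|=k),\qquad
\phi_\pi(a)=\sum_{c\in\mathcal C}\tau_c(a_\pi)\,\phi_{\pi c}(a)\quad(|\pi|<k).
$$
Let $\phi$ be the function at the empty word. Set $L(a,y)=|\phi(a)-\phi(y)|$, so that $\rho=L$.

For $|\pi|<k$ and any $a,a'$,
$$
|\phi_\pi(a)-\phi_\pi(a')|\le\frac{16|a_\pi\triangle a'_\pi|}{p}+\sum_c\tau_c(a_\pi)\,|\phi_{\pi c}(a)-\phi_{\pi c}(a')|.
$$
The sum has at most one nonzero coefficient, and it is determined by $a$. Iterating gives $\rho(a,a\oplus B)\le w_a(B)$ for a measure $w_a$ of total mass at most $16k+1$. Therefore $\mathrm{bs}_\epsilon(L)\le17k/\epsilon$.

**The lower bound.** For $S\subseteq\mathcal X$, let $h^S$ use $f_{\pi,i}$ for the label $(\pi,i)$. For the label of a full word $\pi$, it uses the function positive only at $\pi$ if $\pi\in S$, and the constant $-1$ otherwise.

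Then $\phi(h^S(x))=1_{x\in S}$, and $h^S(x)$ reveals nothing else about $S$. Choose $S$ and $x$ uniformly. At an unseen point, the expected loss is at least $1/2$. If $m\le|\mathcal C|^k/2$, the expected error is therefore at least $1/4$. ∎

## Appendix E. Proofs for general losses

### E.1 Proof of Theorem 7

The equivalences follow from the two displayed bounds.

**Lower bound.** Suppose that $2m\le\max\{\mathrm{bs}_{2\epsilon}(L),\mathrm{fat}_{2\epsilon}(L)\}$. Then the loss class of $\mathcal P^l$ $\gamma$-shatters $2m$ examples for some $\gamma>\epsilon$. For the fat-shattering term, use constant hypotheses. For the block-sensitivity term, use the hypotheses (4) and the examples $(j,y^j)$, where $y^j$ attains $\rho(a,a\oplus B_j)$.

Let $P$ be uniform on these examples, and let $\widehat P$ be any empirical measure of $m$ draws. Then $\|P-\widehat P\|_1\ge1$. Choose one hypothesis following the signs of $P-\widehat P$, and another following the opposite signs. Their values of $R-\widehat R$ differ by at least $2\gamma$. Hence $\sup_h|R(h)-\widehat R(h)|\ge\gamma>\epsilon$.

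**Upper bound.** Write $M=M(d,d^*,\epsilon)$. By Theorem 3, the uniform deviation of $\mathcal F^l$ is at most $2\epsilon$ plus that of trees with at most $M$ leaves, tests in $\mathcal F$, and constant leaf predictions.

On $m$ examples, these trees induce at most $4^M(m+1)^{dM}$ partitions. For each partition, apply (C) to the empirical distribution of outcomes in each nonempty cell. This gives an empirical $L_2$ cover of the loss class of trees, with radius $\epsilon$ and log-size
$$
H=O\Bigl(M\bigl(d\log(m+1)+\mathrm{fat}_{c\epsilon}(L)\log(2/\epsilon)\bigr)\Bigr).
$$
By symmetrization and Massart's lemma, the expected uniform deviation of trees is at most $2\epsilon+O(\sqrt{H/m})$. The stated sample size makes the total at most $5\epsilon$. ∎

### E.2 Proof of Theorem 8

Put $b=b(\epsilon/8)$. Identify predictions with their sets of positive labels. The pseudometric $\rho$ is invariant under permutations of the labels.

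Let $u\subsetneq u'$ with $\Delta=|u'\setminus u|\le l/(2b)$. One of $[l]\setminus u$ and $u'$ has at least $l/2$ elements, and so contains $b$ disjoint sets of size $\Delta$. Flipping any one of them, at $u$ in the first case and at $u'$ in the second, moves the prediction by exactly $\rho(u,u')$. Hence $\rho(u,u')\le\epsilon/8$.

Passing through $a\cap a'$ shows that $\rho(a,a')\le\epsilon/4$ whenever $|a\triangle a'|\le l/(2b)$. Since $\rho\le1$, all pairs satisfy
$$
\rho(a,a')\le\frac\epsilon4+\frac{2b\,|a\triangle a'|}{l}. \tag{5}
$$

Write $L(a,y)=g_y(v)$, where $v\in\mathbb R^2$ lists the numbers of false positives and false negatives, divided by $l$. For fixed $y$, any two attainable vectors $v,v'$ come from some predictions with $|a\triangle a'|=l\|v-v'\|_1$. By (5), the function
$$
\tilde g_y(v)=\min_{v'\text{ attainable}}\bigl\{g_y(v')+2b\|v-v'\|_1\bigr\}
$$
is within $\epsilon/4$ of $g_y$ at attainable points. It is $O(b)$-Lipschitz.

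Each coordinate of $v$ is an average, over the labels, of functions from classes of VC dimension at most $d$. Its Rademacher complexity is thus $O(\sqrt{d/m})$. Symmetrization and (V) bound the expected uniform deviation by $\epsilon/2+O(b\sqrt{d/m})$. ∎

## Appendix F. Proofs for general learning algorithms

Let $\mathcal F_t$ be the class of functions on $\mathbb N$ with at most $t$ sign changes. It has VC dimension $t+1$.

### F.1 Proof of Theorem 9

**Necessity.** Boundedness of $m_0$ is the case of a one-point input space. We show that
$$
\mathrm{sync}_{t,2\epsilon}(L)\le2m,\qquad\text{where }m=m_{\rm ag}(L,\mathcal F_t,\epsilon).
$$

Fix a learner attaining $m$. Color each $(m+1)$-subset $V$ of $\mathbb N$ by the following finite table. For each training sequence with inputs in $V$, each test input $x\in V$, and each $y\in\mathcal Y$, record $\mathbb E L(\hat h(x),y)$, rounded down to a multiple of $\epsilon$. Inputs are indexed by their ranks in $V$.

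Ramsey's theorem gives an infinite monochromatic set. Any set of at most $m+1$ of its points can be extended, by larger points, to a set of size $m+1$. On this infinite set, the rounded expected loss therefore depends only on the outcomes and the relative order of the inputs.

Given sequences $(a^j)$ and $(y^j)$ as in the definition of $\mathrm{sync}$, choose $x^1<\dots<x^n$ in this set. Let the distribution be uniform on the pairs $(x^j,y^j)$. Some $h\in\mathcal F_t^l$ has $h(x^j)=a^j$ for all $j$. So there is a training sample on which the learner's expected error is at most $\frac1n\sum_jL(a^j,y^j)+\epsilon$.

The sampled inputs and the gaps between them divide $[n]$ into at most $2m+1$ intervals. On each interval, use throughout the learner's randomized prediction at its first point. This costs at most $\epsilon$ per point. Then replace that prediction by the best constant for the interval. The resulting sequence changes at most $2m$ times and has excess loss at most $2\epsilon n$.

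**Sufficiency.** For every $n$, there is a number $N=N(n,d)$ such that every list of $N$ inputs has a sublist of length $n$ along which each $f\in\mathcal F$ changes at most $2d$ times. To see this, color each increasing $(d+1)$-tuple of positions by a sign pattern that $\mathcal F$ does not realize on it. Ramsey's theorem gives a sublist on which the same pattern is always missing. A function with $2d+1$ changes contains every pattern of length $d+1$ as a subsequence, so no member of $\mathcal F$ has that many changes on the sublist.

Let $q$ and $s$ bound $m_0(L,\epsilon)$ and $\mathrm{sync}_{2d,\epsilon}(L)$ on $\mathcal L$. Put
$$
W=\lceil q/\epsilon\rceil,\qquad n=W\lceil(s+1)/\epsilon\rceil,\qquad m=\lceil N(n,d)/\epsilon\rceil.
$$
The learner predicts as follows.

1. Insert the test input at a uniformly random position among the $m$ training inputs.
2. Using only this list of inputs, repeatedly remove sublists of length $n$ as above, until fewer than $N$ positions remain. Cut each sublist into consecutive windows of length $W$.
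3. Draw $m_0(L,\epsilon)$ positions uniformly, with replacement, from the window containing the test position. Run the featureless learner on their outcomes.

If the test position is left over or is itself drawn, predict arbitrarily.

Condition on the list of all $m+1$ labeled examples. The test position is then uniform. It is left over with probability at most $\epsilon$, and it is drawn with probability at most $q/W\le\epsilon$.

Consider the ideal procedure that may use every drawn outcome. Within a window, its draws are independent of the test position. Its expected loss is therefore at most that of the best constant for the window, plus $\epsilon$. The actual learner agrees with it outside the two events above.

Now fix $h\in\mathcal F^l$. On each sublist, some sequence with at most $s$ changes has average loss at most that of $h$ plus $\epsilon$. This sequence is constant on all but $s$ windows, which cover at most an $\epsilon$ fraction of the sublist. The best window constants thus have average loss at most that of $h$ plus $2\epsilon$.

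Adding these terms and averaging over the list gives $\mathbb E R(\hat h)\le R(h)+5\epsilon$. ∎

### F.2 Proof of Corollary 10

Since $L(y,y)=0$, the quantity $m_{\rm ag}(L,\mathcal P,\epsilon)$ is at least $m_{\rm re}(L,\mathcal P,\epsilon)$. It is also at least $m_0(L,\epsilon)$. If it is bounded, then so is $m_0$, and so is block sensitivity by Theorem 5.

Conversely, consider a sequence in which each label changes at most $t$ times. It lies in the range of a member of $\mathcal F_t^l$. Theorem 3 gives a tree that queries fewer than $M=M(t+1,2^{t+2},\epsilon)$ labels, so the sequence changes leaf at most $tM$ times. Choosing a representative for each leaf shows that $\mathrm{sync}_{t,\epsilon}(L)\le tM$. Theorem 9 now applies.

Finally, let $L$ be the path distance in a tree on $\mathcal Y$ with positive edge lengths $\lambda_e$ and diameter at most one. Root the tree at a best constant prediction, and let $\hat a$ be an empirical minimizer. Let $p_e$ and $\hat p_e$ be the true and empirical masses of the subtree below $e$.

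If $\hat a$ is not the root, comparing it with its parent shows that $\hat p_e\ge1/2$ for every edge on its path from the root. Its excess error is therefore
$$
\sum_{e\text{ on the path}}\lambda_e(1-2p_e)\le2\max_e|\hat p_e-p_e|.
$$
Any two of these subtrees are nested or disjoint, so they form a class of VC dimension at most two. By (S), $m_0(L,\epsilon)=O(1/\epsilon^2)$. ∎

### F.3 No single test class for general losses

Fix $d$. For each $n$, take one label for every subset of $[n]$ of size at most $d+1$. Let $u^j$ be positive exactly on the subsets containing $j$. Set $L_n(a,y)=0$ if $a=y\in\{u^1,\dots,u^n\}$, and $L_n(a,y)=1$ otherwise.

If $h\in\mathcal F^l$ takes $d+1$ of the values $u^j$, then $\mathcal F$ shatters $d+1$ points. So if $\mathcal F$ has VC dimension at most $d$, each $h$ takes at most $d$ of these values. A tree with at most $d$ leaves and tests in $\mathcal F$ distinguishes them, and its loss is nowhere larger than that of $h$. Since $\mathrm{fat}_\gamma(L_n)\le1$, the count in Appendix E.1 shows that empirical minimization over such trees is label-independent.

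On the other hand, each label changes at most $2d+2$ times along $u^1,\dots,u^n$. With $y^j=u^j$, a sequence with $s$ changes has zero loss at no more than $s+1$ positions. Thus $\mathrm{sync}_{2d+2,1/2}(L_n)\ge n/2-1$. By Theorem 9, the family is not label-independent for all VC classes.

## Appendix G. Future work

Our results are statistical and do not address running time. Theorem 1 is restricted to the realizable case, and we do not know an agnostic analogue that holds for every loss up to constant factors. We also do not know whether the tower-type bound behind Theorem 9 is necessary.
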